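\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis of Piecewise-Stationary LinUCB\\ from a Single Noise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret guarantee of Xu, Dong, Li, He and Li for contextual bandits with piecewise-stationary disjoint payoffs is revisited, and a short, self-contained proof is given. All randomness is handled by one inequality: over consecutive plays of an arm, the noise has small correlation with every linear function of the context. This inequality follows from Markov's inequality and a count of the cells cut out by hyperplanes. Three substitutions into it control false alarms, detection delays and confidence bounds, and the rest of the argument is deterministic. No renewal argument, conditioning on detection times, or imported self-normalized bound is needed. A constant in the original detectability condition is also corrected, and the condition as printed is shown to suffice once the inputs are rescaled.
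\end{abstract}

\section{Introduction}

Contextual bandits are a standard model for personalized recommendation \citep{li2010}. A learner sees the features of a user, recommends one of $K$ items (arms), and observes a noisy reward. Its regret is the expected reward lost, over $T$ rounds, against a player who always knows the best item. When user interests shift, old observations become misleading, and a common remedy is to monitor the rewards and restart when a change is detected.

\citet{xu2020} applied this remedy to linear payoffs with a separate $d$-dimensional preference vector for each arm. Their main theorem concerns the modified PSLinUCB algorithm with window length $\omega$. If there are $M$ stationary segments and the inputs are suitably tuned, it states that
\begin{equation}\label{eq:main}
R(T)\le C_1\sqrt{TMK\omega}+C_2\sqrt{TMKd^2\log^2T}.
\end{equation}
Their proof has three probabilistic lemmas, on stationary regret, false alarms and late detections. These rest on the self-normalized martingale bound of \citet{abbasi2011}, Hoeffding's inequality, and a decomposition of the alarm time into geometric variables. A recursion over conditional expectations then joins the segments.

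\subsection{Main Results}

We prove \eqref{eq:main} for the same algorithm, for every admissible window length, with $C_1=6$ and $C_2=15$ (Theorem~\ref{thm:main}). The simplification comes from one observation. Noise enters the decisions of the algorithm in three places: the ridge estimate, the prediction made by the detector, and the average reward in half a window. In each place it appears as a sum $\sum_t\eta_tz_t^\top v$ over consecutive plays of one arm. Lemma~\ref{lem:noise} bounds all such sums at once, by an elementary argument that mentions neither changes nor restarts. Afterwards a single identity shows both that false alarms do not occur and that changes are caught. Since the lemma involves no regularizer, it also applies directly to the detector, whose unregularized estimate is not covered by the bound of \citet{abbasi2011}.

The hypotheses of the original theorem appear in its proof, and they need one correction. They allow a change to be exactly as large as the alarm threshold, in which case the regret can be linear (Appendix~\ref{app:example}). Theorem~\ref{thm:main} therefore asks for twice the threshold, and its other conditions are the original ones up to numerical constants. Corollary~\ref{cor:printed} recovers \eqref{eq:main} with the original constants in the hypotheses, by rescaling the inputs.

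\subsection{Related Work}

The analysis of \citet{xu2020} follows the renewal argument of \citet{cao2019} for context-free bandits. \citet{besson2022} and \citet{huang2025} work instead with the event that all changes are detected promptly, and estimate its probability from separate false-alarm and delay guarantees. \citet{gero2026} extend this modular approach to linear and contextual bandits. Their theorem concerns a different algorithm, takes a stationary regret bound and a detector guarantee as inputs, and assumes finitely many contexts. We know of no other proof of \eqref{eq:main} for PSLinUCB.

Our ingredients are classical, and the contribution is their combination. Fixing one concentration event over all time intervals and then reasoning pathwise appears, for example, in \citet{auer2019}. \citet{russo2014} derive least-squares confidence sets from a scalar supermartingale and a union bound over a cover. Our cover comes from cell counting \citep{cover1965}, in the spirit of pseudo-dimension bounds \citep{haussler1992}, and its error is absorbed by the usual net argument \citep{vershynin2018}. Optimism and the determinant estimate are the standard tools of \citet{dani2008} and \citet{abbasi2011}. All of these steps are proved below.

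\section{Problem Formulation}

\subsection{Disjoint Payoff Model}

In round $t=1,\dots,T$, the learner sees a context $x_t\in\mathbb{R}^d$, plays $a_t\in\{1,\dots,K\}$, and receives
\[
r_t=x_t^\top\theta_{a_t}(t)+\eta_t,\qquad \|x_t\|_2\le1,\quad\|\theta_a(t)\|_2\le1.
\]
The noise satisfies $\mathbb{E}[e^{s\eta_t}\mid\mathcal{F}_{t-1}]\le e^{s^2/2}$ for all real $s$, where $\mathcal{F}_{t-1}$ contains everything that precedes $r_t$, including $a_t$. The contexts and preferences are arbitrary fixed sequences. Random contexts independent of the noise are handled by conditioning, and Remark~\ref{rem:adaptive} treats contexts that react to the learner.

Change points $0=\nu_0<\nu_1<\dots<\nu_M=T$ divide the horizon into segments $(\nu_{i-1},\nu_i]$, on each of which every $\theta_a(t)$ is constant. The regret is
\[
R(T)=\mathbb{E}\sum_{t=1}^T\Big(\max_a x_t^\top\theta_a(t)-x_t^\top\theta_{a_t}(t)\Big),
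\]
and each summand is at most $2$. For a set $J$ of rounds, let $G_J=\sum_{t\in J}x_tx_t^\top$ and let $\bar x_J$ be the average context in $J$. We write $\|x\|_A=\sqrt{x^\top Ax}$.

\section{The Modified PSLinUCB Algorithm}

The inputs are $\alpha,b,c>0$, an exploration rate $\gamma\in(0,1]$, and a window length $\omega$, which is even as in the original analysis. Put $h=\omega/2$ and $p=\lfloor K/\gamma\rfloor$. Let $\tau$ be the time of the latest restart, initially $0$.

\subsection{Parameter Estimation and Arm Selection}

If $t-\tau\equiv a\pmod p$ for an arm $a$, round $t$ is \emph{forced} and $a$ is played. Thus any $p$ consecutive rounds between restarts contain one forced play of each arm. In every other round, the algorithm plays an arm with the largest index $x_t^\top\hat\theta_a+\alpha\|x_t\|_{A_a^{-1}}$. Here $J_a$ is the set of rounds in $(\tau,t)$ in which $a$ was played, and
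\[
A_a=I+G_{J_a},\qquad \hat\theta_a=A_a^{-1}\sum_{s\in J_a}r_sx_s.
\]

\subsection{Change Detection and Model Update}

Suppose that, at the end of round $t$, arm $a_t$ has been played at least $\omega$ times since $\tau$. Its last $\omega$ plays form a window, with older half $P$ and newer half $Q$.\footnote{Forced plays belong to the window. The pseudocode of \citet{xu2020} shows the append step only in the index branch, but the proof of their Lemma~3 counts forced plays, and we follow the proof.} The algorithm fits least squares on $P$ and computes the average residual on $Q$:
\[
Z=\bar x_Q^\top G_P^{-1}\sum_{s\in P}r_sx_s-\frac1h\sum_{s\in Q}r_s.
\]
If $|Z|\ge b+c$, it restarts: it sets $\tau=t$ and discards the data of all arms. For definiteness, the test is skipped if $G_P$ is singular.

\subsection{Regret Analysis}

We use three assumptions.
\begin{itemize}
\item[(A1)] In every window, $G_P$ is invertible and $\|\bar x_Q\|_{G_P^{-1}}\le\rho$.
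\item[(A2)] Every segment except possibly the last has at least $\omega p$ rounds.
\item[(A3)] For each $1\le i<M$, some arm $a$ satisfies $|x^\top(\theta_a(\nu_i+1)-\theta_a(\nu_i))|\ge2(b+c)$ for all $x$ in the convex hull of the contexts.
\end{itemize}
The first corresponds to the condition on $b$ in Lemma~2 of \citet{xu2020}, which bounds the larger quantity $\frac1h\sum_{s\in Q}\|x_s\|_{G_P^{-1}}$. The other two correspond to the hypotheses of their Lemma~3. That lemma imposes its gap condition on every $x$, and its proof applies it to averages of contexts.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let
\[
\alpha=6\sqrt{d\log T},\qquad b\ge5\rho\sqrt{d\log T},\qquad c\ge5\sqrt{\log(2T)/h}.
\]
Then the regret of modified PSLinUCB obeys
\begin{equation}\label{eq:general}
R(T)\le4\gamma T+\frac{2MK\omega}{\gamma}+15\sqrt{TMKd^2\log^2T}.
\end{equation}
For $\gamma=\min\{1,\sqrt{MK\omega/T}\}$, the bound \eqref{eq:main} holds with $C_1=6$ and $C_2=15$.
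\end{theorem}
\begin{proof}
The argument occupies Appendices~\ref{app:thm} and~\ref{app:lem}.
\end{proof}

The original constants can be restored. Since $b$ is chosen before any reward is seen, we now read the original condition on $b$ as a property of the contexts alone. Call $\omega$ increasing rounds a \emph{candidate window} if successive ones are at most $p$ apart. By forced exploration, every window of the algorithm is a candidate window.

\begin{corollary}\label{cor:printed}
Let $\gamma=\sqrt{MK\omega/T}$ and $c\ge\sqrt{\log(2T)/h}$. Suppose that every candidate window has $G_P$ invertible and
\begin{equation}\label{eq:printed}
b\ge\sqrt{2d\log(2\omega T^2)}\cdot\frac1h\sum_{s\in Q}\|x_s\|_{G_P^{-1}}.
\end{equation}
Assume (A2), and assume (A3) with $b+c$ in place of $2(b+c)$. Then the algorithm with $\alpha=6\sqrt{d\log T}$, window length $100\omega$, rate $\min\{1,100\gamma\}$ and thresholds $b/2,c/2$ satisfies \eqref{eq:main} with $C_1=402$ and $C_2=15$.
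\end{corollary}
\begin{proof}
Appendix~\ref{app:cor} reduces this to Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and Future Work}

The regret bound for modified PSLinUCB was derived from one elementary inequality on the noise, followed by deterministic reasoning. The inequality holds under any arm selection rule. It may therefore help in analyzing the unmodified algorithm, which restarts arms separately, and the hybrid payoff model. Neither case is treated here.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}.

\bibitem[Auer et~al.(2019)]{auer2019}
Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}.

\bibitem[Besson et~al.(2022)]{besson2022}
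Besson, L.; Kaufmann, E.; Maillard, O.-A.; and Seznec, J. 2022. Efficient change-point detection for tackling piecewise-stationary bandits. \emph{JMLR} 23. arXiv:1902.01575.

\bibitem[Cao et~al.(2019)]{cao2019}
Cao, Y.; Wen, Z.; Kveton, B.; and Xie, Y. 2019. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. In \emph{AISTATS}. arXiv:1802.03692.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, F.; Qian, J.; Rakhlin, A.; and Zhivotovskiy, N. 2026. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

\bibitem[Cover(1965)]{cover1965}
Cover, T.~M. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers} EC-14.

\bibitem[Dani et~al.(2008)]{dani2008}
Dani, V.; Hayes, T.~P.; and Kakade, S.~M. 2008. Stochastic linear optimization under bandit feedback. In \emph{COLT}.

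\bibitem[Gerogiannis et~al.(2026)]{gero2026}
Gerogiannis, A.; Huang, Y.-H.; Bose, S.; and Veeravalli, V.~V. 2026. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.

\bibitem[Haussler(1992)]{haussler1992}
Haussler, D. 1992. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation} 100.

\bibitem[Huang et~al.(2025)]{huang2025}
Huang, Y.-H.; Gerogiannis, A.; Bose, S.; and Veeravalli, V.~V. 2025. Detection augmented bandit procedures for piecewise stationary MABs: A modular approach. arXiv:2501.01291.

\bibitem[Li et~al.(2010)]{li2010}
Li, L.; Chu, W.; Langford, J.; and Schapire, R.~E. 2010. A contextual-bandit approach to personalized news article recommendation. In \emph{WWW}.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
Russo, D., and Van~Roy, B. 2014. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39. arXiv:1301.2609.

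\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xu et~al.(2020)]{xu2020}
Xu, X.; Dong, F.; Li, Y.; He, S.; and Li, X. 2020. Contextual-bandit based personalized recommendation with time-varying user interests. In \emph{AAAI}. arXiv:2003.00359.

\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Proof of Theorem 1}\label{app:thm}

We may assume $T\ge100$ and $K\le T$, since otherwise the right side of \eqref{eq:general} exceeds $2T$. A \emph{run} is the set of all rounds in some time interval in which some given arm is played. The sets $J_a$, $P$ and $Q$ are always runs. We need one lemma, which is proved in the next subsection.

\begin{lemma}\label{lem:noise}
Let $T\ge\max\{100,K\}$ and fix $z_1,\dots,z_T\in\mathbb{R}^k$. With probability at least $1-T^{-2}$, every run $J$ and every $v\in\mathbb{R}^k$ satisfy
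\[
\Big|\sum_{s\in J}\eta_sz_s^\top v\Big|\le5\sqrt{k\log T}\,\Big(\sum_{s\in J}(z_s^\top v)^2\Big)^{1/2}.
\]
\end{lemma}

Apply the lemma with $z_s=x_s$ and with the scalars $z_s=1$. The event that either conclusion fails adds at most $2T\cdot2T^{-2}\le1$ to the regret. Fix an outcome on which both hold.

\paragraph{The test.}
Consider a window whose arm has preference $\theta$ throughout $P$ and $\theta'$ throughout $Q$. With $v=G_P^{-1}\bar x_Q$,
\[
Z-\bar x_Q^\top(\theta-\theta')=\sum_{s\in P}\eta_sx_s^\top v-\frac1h\sum_{s\in Q}\eta_s.
\]
Since $\|v\|_{G_P}=\|\bar x_Q\|_{G_P^{-1}}\le\rho$, the lemma gives
\begin{equation}\label{eq:test}
|Z-\bar x_Q^\top(\theta-\theta')|\le5\rho\sqrt{d\log T}+5\sqrt{(\log T)/h}<b+c.
\end{equation}
In particular, a window that lies within one segment never causes a restart.

Each change is followed by a restart within $hp$ rounds, unless the horizon ends first. Indeed, count $\tau_1=0$ as a restart, and suppose inductively that there is a restart at $\tau_i\in[\nu_{i-1},\nu_{i-1}+hp]$, where $i<M$. No restart occurs in $(\tau_i,\nu_i]$. This interval has at least $hp$ rounds by (A2), so the arm $a$ given by (A3) is played in it at least $h$ times. If the next $hp$ rounds passed without a restart, $a$ would be played $h$ more times. At the $h$-th of these plays, $P$ would lie in segment $i$ and $Q$ in segment $i+1$. Then (A3) and \eqref{eq:test} would give $|Z|>b+c$, a contradiction. This yields $\tau_{i+1}$. If the last segment ends before its restart, put $\tau_M=T$.

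Call the intervals $(\tau_i,\nu_i]$ \emph{clean}. Each begins with no data, lies in one segment, and contains no restart. Together they omit at most $(M-1)hp$ rounds and contain at most $K(T/p+M)$ forced rounds. Since $K/(2\gamma)\le p\le K/\gamma$, these rounds and the failure event cost at most
\begin{equation}\label{eq:overhead}
(M-1)K\omega/\gamma+4\gamma T+2MK+1\le4\gamma T+2MK\omega/\gamma.
\end{equation}

\paragraph{The index.}
Take a clean round $t$ and any arm $a$. Put $v=A_a^{-1}x_t$, so that $\|v\|_{G_{J_a}}^2+\|v\|_2^2=\|x_t\|_{A_a^{-1}}^2$. By the lemma,
\[
|x_t^\top(\hat\theta_a-\theta_a(t))|=\Big|\sum_{s\in J_a}\eta_sx_s^\top v-v^\top\theta_a(t)\Big|\le\big(5\sqrt{d\log T}+1\big)\|x_t\|_{A_a^{-1}}\le\alpha\|x_t\|_{A_a^{-1}}.
\]
Write $w_t=\|x_t\|_{A_{a_t}^{-1}}\le1$. The index of the best arm is at least its mean, and the index of $a_t$ exceeds its mean by at most $2\alpha w_t$. Hence an unforced clean round costs at most $2\alpha w_t$.

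Round $t$ multiplies $\det A_{a_t}$ by $1+w_t^2\ge2^{w_t^2}$. In a clean interval, each of the $K$ determinants starts at $1$ and stays at most $(1+T)^d$. The sum of $w_t^2$ over all clean rounds is therefore at most $MKd\log_2(1+T)\le\frac32MKd\log T$. By the Cauchy--Schwarz inequality,
\[
\sum_{t\text{ clean}}2\alpha w_t\le2\alpha\sqrt{\tfrac32TMKd\log T}\le15\sqrt{TMKd^2\log^2T}.
\]
Adding \eqref{eq:overhead} proves \eqref{eq:general}. The last claim follows by substitution if $MK\omega\le T$, and from $R(T)\le2T$ otherwise. \qed

\subsection{Proof of Lemma 1}\label{app:lem}

Write $N_J(v)=\sum_{s\in J}\eta_sz_s^\top v$ and $\|v\|_J^2=\sum_{s\in J}(z_s^\top v)^2$, and put $\lambda=4\sqrt{k\log T}$.

Any $n$ hyperplanes cut $\mathbb{R}^k$ into at most $(n+1)^k$ open cells. This follows by induction on $n$ and $k$: the last hyperplane is divided by the others into at most $n^{k-1}$ pieces, each piece splits one cell, and $n^k+n^{k-1}\le(n+1)^k$. Take the hyperplanes $\{v:z_s^\top v=j/T\}$, for $z_s\ne0$ and integers $|j|\le2T$. There are fewer than $T^3$ of them. Choosing one point in each cell gives a nonrandom set $V$ with $|V|\le T^{3k}$.

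Fix $v\in V$, an arm and an interval, and let $J$ be the corresponding run. Whether $s\in J$ is decided before $\eta_s$ is drawn, so successive conditioning gives $\mathbb{E}\exp(\lambda N_J(v)-\lambda^2\|v\|_J^2/2)\le1$. By Markov's inequality,
\begin{equation}\label{eq:net}
N_J(v)\le\frac\lambda2\big(1+\|v\|_J^2\big)
\end{equation}
except with probability $e^{-\lambda^2/2}=T^{-8k}$. There are at most $KT^2|V|\le T^{6k}$ choices, so \eqref{eq:net} holds for all of them with probability at least $1-T^{-2}$.

On this event, fix a run $J$. Let $u$ maximize $N_J(u)$ subject to $\|u\|_J\le1$, and call the maximum $m$. It is attained because $(z_s^\top u)_{s\in J}$ ranges over the unit ball of a subspace of $\mathbb{R}^J$. By homogeneity, $|N_J(\cdot)|\le m\|\cdot\|_J$.

Choose $v\in V$ from a cell whose closure contains $u$. None of the hyperplanes strictly separates $u$ from $v$, and $|z_s^\top u|\le1$ for $s\in J$. Hence $|z_s^\top(u-v)|\le1/T$ for $s\in J$, and $\|u-v\|_J\le T^{-1/2}\le0.1$. Therefore
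\[
m=N_J(v)+N_J(u-v)\le\frac\lambda2(1+1.1^2)+0.1\,m,
\]
which gives $m\le\frac54\lambda=5\sqrt{k\log T}$. \qed

\medskip
The proof of Theorem~\ref{thm:main} is now complete. What follows concerns only variants of its hypotheses.

\begin{remark}\label{rem:adaptive}
For contexts that depend on past rewards, scale-free bounds such as Lemma~\ref{lem:noise} fail in general when $d>1$ \citep{chen2026}. Theorem~\ref{thm:main} still holds if every window has $G_P\succeq I/T$ and $b\ge5\rho\sqrt{2d\log T}$. For $z_s=x_s$, add $\|v\|_2^2/T$ to $\|v\|_J^2$, and let $V$ be a $\frac1{2T}$-net of the Euclidean ball of radius $\sqrt T$, with $|V|\le(1+4T^{3/2})^d\le T^{3d}$. Again $\|u-v\|_J\le T^{-1/2}$, so the proof above gives the lemma in the enlarged norm. The bound on the index is unchanged, and $\rho$ becomes $\sqrt2\rho$ in \eqref{eq:test}.
\end{remark}

\subsection{Proof of Corollary 1}\label{app:cor}

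If $100\gamma>1$, then $R(T)\le2T\le200\sqrt{TMK\omega}$. Otherwise the rescaled algorithm has period $p'=\lfloor K/(100\gamma)\rfloor\le p/100$. Take one of its windows, with halves $P$ and $Q$, and deal its rounds cyclically into $100$ piles. Each pile is a candidate window, with halves $P_j\subset P$ and $Q_j\subset Q$. By \eqref{eq:printed}, $\|\bar x_{Q_j}\|_{G_{P_j}^{-1}}\le\rho_0:=b/(2\sqrt{d\log T})$. For every $v$, the Cauchy--Schwarz inequality gives
\[
|v^\top\bar x_Q|\le\frac{\rho_0}{100}\sum_{j=1}^{100}\|v\|_{G_{P_j}}\le\frac{\rho_0}{10}\|v\|_{G_P}.
\]
Thus (A1) holds with $\rho=\rho_0/10$. Assumption (A2) holds because $100\omega p'\le\omega p$, and (A3) holds because $b+c=2(b/2+c/2)$. Finally, $b/2\ge5\rho\sqrt{d\log T}$ and $c/2\ge5\sqrt{\log(2T)/(100h)}$. Theorem~\ref{thm:main} applies, and the first two terms of \eqref{eq:general} sum to $402\sqrt{TMK\omega}$. \qed

\subsection{A Change Equal to the Threshold Can Be Missed}\label{app:example}

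We show that the conclusion of Corollary~\ref{cor:printed} can fail if the inputs are not rescaled. Let $d=1$, $x_t=1$, $K=M=2$ and $\nu_1=T/2$, with $T$ large and even. Arm~1 has mean $0$, and the mean of arm~2 moves from $-2/3$ to $1/3$. Take
\[
\omega=2\lceil\log^2T\rceil,\quad\gamma=\sqrt{MK\omega/T},\quad c=\sqrt{\log(2T)/h},\quad b=1-c,\quad\alpha=\Theta(\sqrt{\log T}).
\]
Let the noise be independent and uniform on $[-\frac1{2\omega},\frac1{2\omega}]$. All hypotheses of the corollary hold, and the change has size exactly $b+c=1$.

Noise moves $Z$ by at most $1/\omega$. Without noise, $|Z|\le1-2/\omega$ in every window except the window of arm~2 whose halves meet at $\nu_1$. Only this window can cause a restart.

After round $T/4$, and as long as there has been no restart, both exploration bonuses and the estimate of arm~1 are $o(1)$. If arm~2 has had only forced plays since $T/4$, its plays after the change outnumber those before it by at most one, so its estimate is at most $-1/6+o(1)$. By induction, arm~2 receives only forced plays during this period.

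Since $\omega p=o(T)$, the exceptional window is thus a fixed set of rounds. In it, $|Z|-1$ has a continuous distribution symmetric about $0$. With probability $1/2$ the algorithm never restarts, and so $R(T)\ge(1-o(1))T/12$. The right side of \eqref{eq:main}, in contrast, is $O(\sqrt T\log T)$.

\end{document}
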